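# Width Bounds for Representations That Solve the Source Task Without Transferring

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden layer that succeeds on one task is often re-used on related tasks. We ask how *little* such a layer can transfer. Our tasks are the signed majority votes over $k$ orthonormal threshold units, with Gaussian inputs in $\mathbb R^k$. Consider all layers of $m\ge k$ threshold units that solve one of these tasks to a small constant risk, and let $\Lambda=\min\{\log(em/k),\sqrt k\}$. We prove that the smallest entropy of such a layer is $\Theta(k/\Lambda)$, and that the smallest fraction of input variance it retains is $\Theta(1/\Lambda)$. Its smallest average advantage over guessing, across all the tasks, is $\Lambda^{-1/2}$ up to a factor $O(\log 2\Lambda)$. Thus a constant factor of extra width can put nearly every target task close to chance, but no width can push the advantage much below $k^{-1/4}$. The upper bounds use units that rarely fire. The lower bounds use a vector field tangent to every hyperplane of the layer.

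## 1. Introduction

The user of a pre-trained representation typically knows its architecture and its risk on a source task. McNamara & Balcan (2017) showed how this information can guarantee low risk on a target task that takes a different majority vote over the same hidden units. We ask whether a provider could defeat such guarantees by supplying a *specialized* layer, which solves the source task and almost nothing else. The answer matters to several parties:

- a user wants to know what low source risk certifies
- a provider may want to release features for one purpose only
- a data owner wants to know how much of the input those features must retain.

Two hidden layers can specialize trivially, since the second can output the source label. A single layer has to pass on enough evidence about the input for the vote to be taken later. We determine how much, as a function of its width.

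Let $k$ be odd and $x\sim\mathcal N(0,I_k)$. The true representation is $s=f(x):=(\operatorname{sign}x_1,\dots,\operatorname{sign}x_k)$. Each $v\in\{-1,1\}^k$ defines a task $h_v(x):=\operatorname{sign}(v\cdot s)$. The source task $h_S$ has $v=(1,\dots,1)$. Any orthonormal hidden weights and any source vote reduce to this case by an orthogonal change of variables.

Let $F_m$ be the class of layers of at most $m$ units $\operatorname{sign}(w_j\cdot x+b_j)$, with constant units allowed. For a representation $\hat f$ with finitely many values, let
$$R_v(\hat f):=\min_g\Pr\big(g(\hat f(x))\ne h_v(x)\big),$$
where $g$ ranges over *all* classifiers. Write $R_S$ for the source task. The *cells* of $\hat f$ are its level sets of positive probability. Let $K$ be the cell containing $x$, and let $\mathbb E_K$ denote expectation given $K$. We study
$$A(\hat f):=\mathbb E_v\big[\tfrac12-R_v(\hat f)\big],\qquad L(\hat f):=\tfrac1k\,\mathbb E\|\mathbb E_Kx\|^2,\qquad H(\hat f):=\mathbb E\log\tfrac1{\Pr(K)}.$$
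These are the advantage on a uniformly random task, the fraction of input variance retained, and the entropy. Throughout, $m\ge k$ and
$$\Lambda:=\min\{\log(em/k),\sqrt k\}.$$
The letters $c,C$ denote positive universal constants that may change between lines, and $C_\epsilon$ depends only on $\epsilon$.

Section 2 reviews earlier work. Section 3 constructs specialized layers, and Section 4 shows that they cannot be much improved. Section 5 draws consequences and Section 6 concludes. The longer proofs are in Section 7.

## 2. Background

McNamara & Balcan (2017) bound target risk by a function $\omega$ of source risk. For majority votes they obtain an affine $\omega$. Their learned layer has the true width and no biases, and it must satisfy rank and invariance conditions jointly with the true layer. Later guarantees rest on the diversity of the source tasks (Tripuraneni et al., 2020; Xu & Tewari, 2021), and learning from one task can miss features that other tasks need (Collins et al., 2024). Our source task depends equally on every true feature. We restrict only the width of the learned layer.

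Discarding everything but the label is the aim of the information bottleneck (Tishby et al., 1999). Song & Shmatikov (2020) observed that trained features reveal unrelated attributes. Stadler et al. (2024) proved that useful features must leak some other attribute when labels are noisy. Our labels are noiseless, so any leakage beyond the label is forced by the architecture. To our knowledge its dependence on width has not been determined before.

Our construction descends from the random formulas of Talagrand (1996) and O'Donnell & Wimmer (2007), and the random polytope of Nazarov (2003). De et al. (2023) use these ideas to show that $2^{\Theta(\sqrt k)}$ facets are necessary and sufficient to approximate a ball in Gaussian space. They also use random subsets of coordinates to approximate $\ell_p$ balls. These results count the constraints in one intersection. We instead measure what the individual units reveal, and our lower bound covers every function of them. The closest precedent for its proof is the work of Rademacher & Vempala (2008), who bound the variance of $\|x\|^2$ on a polytope from below by cutting it recursively into cones.

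We use three known results. Call a distribution *strongly log-concave* if it has a log-concave density with respect to the law of a standard Gaussian $\zeta$. Examples are $\zeta$ conditioned on a convex set and, by Prékopa's theorem, the marginals of that distribution.

- **Contraction** (Caffarelli, 2000). Such a distribution is the law of $T(\zeta)$, where $T$ is 1-Lipschitz and is the gradient of a convex function. In particular, a $B$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2B^2)}$.
- **Convex comparison** (Hargé, 2004). If $y$ has such a distribution and $\varphi$ is convex, then $\mathbb E\varphi(y-\mathbb Ey)\le\mathbb E\varphi(\zeta)$.
- **Low-degree inequalities** (O'Donnell, 2014). If $\varphi:\{-1,1\}^k\to[-1,1]$ has $\mathbb E|\varphi|\le\tau\le1$, then $\sum_i(\mathbb E\,v_i\varphi(v))^2\le C\tau^2\log(e/\tau)$. A polynomial $P$ of degree two in uniform signs satisfies $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$.

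## 3. Representation Specialized to Source Task

A representation of low entropy can help on few tasks. Theorem 1 quantifies this for any architecture.

**Theorem 1.** *Every representation with finitely many values satisfies $L\le2H/k$ and $A^2\le C(H/k+1/\sqrt k)$.*

*Proof.* Jensen's inequality gives $\exp(w\cdot\mathbb E_Kx)\le e^{\|w\|^2/2}/\Pr(K)$ for every $w$. Taking $w=\mathbb E_Kx$ and averaging the logarithms proves the first claim.

Let $x,x'$ be independent given $K$, with sign vectors $s,s'$. Since $\frac12-R_v=\frac12\mathbb E|\mathbb E_Kh_v|$,
$$
\begin{aligned}
4A^2&\le\mathbb E\,\mathbb E_v[h_v(x)h_v(x')]\\
&\le C\big(\mathbb E|s\cdot s'|/k+1/\sqrt k\big)\\
&\le C\big(H/k+1/\sqrt k\big).
\end{aligned}
$$
The first inequality is Cauchy–Schwarz.

For the second, put $t=s\cdot s'$. The inner expectation is $\Pr(|B|>|B'|)-\Pr(|B|<|B'|)$, where $B,B'$ are independent sums of $(k+t)/2$ and $(k-t)/2$ signs. For $|t|\le k/2$, the Berry–Esseen theorem shows that this equals $\frac2\pi\arcsin(t/k)+O(1/\sqrt k)$. For larger $|t|$ the bound is trivial.

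For the third, let $P=\sum_{i<j}P_{ij}s_is_j$ have $\|P\|_2=1$, and let $q=2+\log(1/\Pr(K))$. Then
$$\mathbb E_KP\le\Pr(K)^{-1/q}\|P\|_q\le e\log(e/\Pr(K)).$$
Maximizing over $P$ gives
$$\mathbb E_K(s\cdot s')^2=k+2\sum_{i<j}(\mathbb E_Ks_is_j)^2\le k+C\log^2(e/\Pr(K)).$$
Take square roots and average over $K$. □

### 3.1. Neural Network Example with Specialization

We now want a threshold layer of low entropy that solves the source task. Each of our units sums $r$ random coordinates and fires with probability $e^{-\Theta(r)}$. A typical fluctuation in the empirical distribution of $x_1,\dots,x_k$ changes the firing rate by a relative amount of order $r/\sqrt k$. About $k/r^2$ firings suffice to detect this change, and each costs $O(r)$ in entropy. Combining a few thresholds recovers $\sum_is_i$ at total entropy $O(k/r)$.

**Theorem 2.** *For every $\epsilon\in(0,\frac12)$, odd $k$ and $m\ge k$, there is $\hat f\in F_m$ such that a majority vote over $\hat f$ with weights $\pm1$ has source risk at most $\epsilon$, while*
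$$H(\hat f)\le\frac{C_\epsilon k}{\Lambda},\qquad L(\hat f)\le\frac{C_\epsilon}{\Lambda},\qquad A(\hat f)\le\frac{C_\epsilon}{\sqrt\Lambda}.$$

## 4. Transfer Forced by Source Task

The cells of a threshold layer are convex, and this alone prevents complete specialization. We measure how far a cell is from Gaussian by
$$\ell_K:=\|\mathbb E_Kx\|^2+k-\operatorname{tr}\operatorname{Cov}_K(x)=2\|\mathbb E_Kx\|^2+k-\mathbb E_K\|x\|^2.$$
Thus $\mathbb E\ell_K=2kL$. To bound $A$ we must also rule out that all the leakage occurs on rare cells. We therefore prove statements of the form
$$\mathbb E[\mathbf 1_\Omega\ell_K]\ge c_0k/\Lambda'\quad\text{for every union of cells $\Omega$ with }\Pr(\Omega)\ge1-\eta_0,\tag{1}$$
where $c_0,\eta_0>0$ are universal and $1\le\Lambda'\le\sqrt k$. Lemma 5 in Section 7.3 converts (1) into bounds on $H$, $L$ and $A$.

**Theorem 3.** *If $\hat f$ has finitely many cells, all convex, and $R_S(\hat f)\le10^{-3}$, then $H\ge c\sqrt k$, $L\ge c/\sqrt k$ and $A\ge ck^{-1/4}/\log(2k)$.*

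*Proof.* Write $\sqrt2\,x=a+\xi$, where $a,\xi$ are independent standard Gaussian vectors. Let $u_i:=e^{-a_i^2/2}-1/\sqrt2$. This is a 1-Lipschitz function of $a_i$ with mean zero and variance $\sigma^2:=1/\sqrt3-1/2$. Let $\Phi_K:=\mathbb E_K[\xi\cdot u]$. We show that low source risk makes $\Phi_K$ large, and that $\ell_K$ bounds it.

We have $\mathbb E[h_S\mid a_i,\xi_i]=s_i\,\mathbb E|\sum_js_j|/k$ and $\mathbb E[s_i\xi_i\mid a_i]=\sqrt{2/\pi}\,e^{-a_i^2/2}$. Khintchine's inequality gives $\mathbb E|\sum_js_j|\ge\sqrt{k/2}$. Hence
$$\mathbb E[h_S\,\xi\cdot u]\ge\sigma^2\sqrt{k/\pi}\ge0.04\sqrt k,\qquad\|\xi\cdot u\|_2=\sigma\sqrt k\le0.3\sqrt k.$$
Let $\hat h$ be the best source classifier over $\hat f$, and suppose $\Pr(\Omega)\ge1-10^{-3}$. Then $\|h_S-\mathbf 1_\Omega\hat h\|_2\le3\cdot10^{-3/2}$. Cauchy–Schwarz gives
$$\mathbb E[\mathbf 1_\Omega|\Phi_K|]\ge\mathbb E[\mathbf 1_\Omega\hat h\,\xi\cdot u]\ge\sqrt k/100.\tag{2}$$

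A Gaussian integral gives $\mathbb E[\xi_iu_i\mid x]=\psi(x_i)$, where
$$\psi(t):=\tfrac4{3\sqrt3}\,te^{-t^2/6}-\tfrac t2.$$
Here $\mathbb E\psi(\zeta)=\mathbb E\psi'(\zeta)=0$, and $B:=\sup|\psi''|$ is finite. With $\bar x_i:=\mathbb E_Kx_i$,
$$
\begin{aligned}
|\mathbb E_K\psi(x_i)|&\le|\mathbb E\psi(\bar x_i+\zeta)|+\tfrac B2(1-\operatorname{Var}_Kx_i)\\
&\le\tfrac B2(\bar x_i^2+1-\operatorname{Var}_Kx_i).
\end{aligned}
$$
The first inequality applies convex comparison to $t\mapsto Bt^2/2\pm\psi(\bar x_i+t)$. The second is Taylor's theorem.

Summing over $i$ gives $|\Phi_K|\le B\ell_K/2$. So (2) implies (1) with $\Lambda'=\sqrt k$, and Lemma 5 applies. □

### 4.1. Neural Network Example with Limited Width

Theorem 3 matches Theorem 2 only at very large widths. At smaller widths we also use the fact that a cell has few faces. We construct flows that keep every point in its own cell, and which the layer therefore cannot detect. If the layer leaks little, these flows imitate the change of input distribution that $\Phi_K$ measures. Then $\Phi_K$ is small, contradicting (2).

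**Theorem 4.** *Every $\hat f\in F_m$ with $R_S(\hat f)\le10^{-3}$ satisfies*
$$H(\hat f)\ge\frac{ck}{\Lambda},\qquad L(\hat f)\ge\frac c\Lambda,\qquad A(\hat f)\ge\frac c{\sqrt\Lambda\,\log(2\Lambda)}.$$

We have not optimized the constant $10^{-3}$. Some such condition is needed, because the single unit $\operatorname{sign}(\sum_ix_i)$ has source risk tending to $\frac1\pi\arccos\sqrt{2/\pi}\approx0.206$.

## 5. Applications

### 5.1. Using the Width Bounds

Fix $\epsilon\le10^{-3}$. Theorems 2 and 4 give the following orders for the minima over layers with source risk at most $\epsilon$. The last column holds up to a factor $O(\log2\Lambda)$.

| Width $m$ | Entropy $H$ | Variance $L$ | Advantage $A$ |
|---|---|---|---|
| $Bk$, $2\le B\le k$ | $k/\log B$ | $1/\log B$ | $(\log B)^{-1/2}$ |
| $k^\gamma$, fixed $\gamma>1$ | $k/\log k$ | $1/\log k$ | $(\log k)^{-1/2}$ |
| $k\exp(k^\gamma)$, $0<\gamma<\frac12$ | $k^{1-\gamma}$ | $k^{-\gamma}$ | $k^{-\gamma/2}$ |
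| at least $k\exp(\sqrt k)$ | $\sqrt k$ | $k^{-1/2}$ | $k^{-1/4}$ |

The first row limits what source risk can certify. Fix $\epsilon,\delta>0$. By Markov's inequality, for large $k$ there is a layer of width $O_{\epsilon,\delta}(k)$ with source risk at most $\epsilon$ on which all but a $\delta$ fraction of tasks have risk at least $\frac12-\delta$. While the layer is fixed, neither more target data nor a richer target classifier can help. Any non-decreasing transfer function valid for all of $F_m$ must satisfy $\omega(\epsilon)\ge\frac12-C_\epsilon/\sqrt\Lambda$.

The lower bounds extend to other architectures. A unit with a monotone activation rounded to $q$ levels is equivalent to at most $q-1$ threshold units. So Theorem 4 covers finite-precision ReLU and sigmoid layers, with $mq$ in place of $m$. Theorem 3 also covers nearest-centroid codes and the leaves of trees with linear splits.

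### 5.2. Transfer without Biases

The vote built in Theorem 2, after rescaling, even approximates $\sum_is_i$ in mean square. For layers without biases, that stronger kind of source accuracy guarantees transfer at every width.

**Proposition 1.** *Let $w_j$ be any finite family of unit vectors, and suppose $\mathbb E\big(\sum_j\beta_j\operatorname{sign}(w_j\cdot x)-\sum_is_i\big)^2\le\delta k$. Put $\beta_j^v:=\beta_j\sum_iv_iw_{ji}^2$. Then*
$$\mathbb E_v\mathbb E\Big(\sum_j\beta_j^v\operatorname{sign}(w_j\cdot x)-v\cdot s\Big)^2\le6\delta k.$$

*Proof.* For unit vectors $w,w'$,
$$\mathbb E[\operatorname{sign}(w\cdot x)\operatorname{sign}(w'\cdot x)]=\tfrac2\pi\arcsin(w\cdot w')=\sum_{d\text{ odd}}\kappa_d(w\cdot w')^d,$$
where $\kappa_d>0$ and $\kappa_{d+2}/\kappa_d=\frac{d^2}{(d+1)(d+2)}\ge\frac16$. The source error is therefore $\sum_d\kappa_d\|T_d\|^2$, with $T_d:=\sum_j\beta_jw_j^{\otimes d}-\sum_ie_i^{\otimes d}$.

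The corresponding tensor for task $v$ is $\sum_iv_iT_{d+2}(e_i,e_i,\cdot)$. Its mean squared norm over $v$ is $\sum_i\|T_{d+2}(e_i,e_i,\cdot)\|^2\le\|T_{d+2}\|^2$. Multiply by $\kappa_d\le6\kappa_{d+2}$ and sum. □

By (3) below and concavity, the resulting classifiers have average target risk at most $15\delta^{1/3}$.

## 6. Conclusion

We determined how much a threshold layer must retain in order to solve one majority task. The order of its entropy and retained variance is exact at every width $m\ge k$. For the target advantage a gap of a factor $\log 2\Lambda$ remains.

Our lower bounds on advantage allow arbitrary target classifiers. We proved Theorem 4 only when the input dimension equals $k$, and irrelevant input coordinates might help a layer hide information. We do not know whether a layer without biases can specialize when only its classification risk is required to be small. It would also be useful to know whether ordinary training ever produces specialized layers.

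## 7. Additional Proofs

We prove Theorems 2 and 4, each followed by its lemmas, and then the lemma shared by Theorems 3 and 4.

### 7.1. Proof of Theorem 2

*Proof.* For any real random variable $\hat S$,
$$\mathbb E(\hat S-v\cdot s)^2\le\delta k\quad\Longrightarrow\quad\Pr(\hat S\,h_v\le0)\le8\delta^{1/3}.\tag{3}$$
Indeed, $v\cdot s$ is odd and takes each value with probability at most $1/\sqrt k$. So the probability in (3) is at most $2t+\delta/t^2$ for every $t>0$, by splitting on whether $|v\cdot s|\le t\sqrt k$. Take $t=\delta^{1/3}$. From now on let $\delta=(\epsilon/8)^3$.

Let $e_\theta(t):=e^{\theta t-\theta^2/2}-1$. The functions $e_\theta$ with $\theta\in(0,1]$ span a dense subspace of the mean-zero functions in Gaussian $L^2$. This is because a mean-zero function orthogonal to all of them has no nonzero Hermite coefficient. Choose finitely many $\theta_q\in(0,1]$ and $\beta_q\ne0$, depending only on $\epsilon$, with
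$$\Big\|\operatorname{sign}-\sum_q\beta_qe_{\theta_q}\Big\|_2\le\sqrt\delta/2.$$

Let $r$ be an integer with $r_0\le r\le\kappa\sqrt k$, and let $n:=Bk/r^2$. The constants $r_0\ge2$, $\kappa\le1/6$ and $B\ge1$ are chosen below. For each $q$, put
$$p_q:=\Pr(\zeta>\theta_q\sqrt r),\qquad M_q:=\lceil|\beta_q|n/p_q\rceil.$$
Draw $M_q$ independent uniform $r$-subsets $I$ of the coordinates. For each one, include a unit that fires when $\sum_{i\in I}x_i>\theta_qr$. Let $N_q$ be the number that fire, and define
$$\hat S:=\frac k{rn}\sum_q\operatorname{sign}(\beta_q)(N_q-M_qp_q)=\sum_q\beta_q'\,\frac kr\Big(\frac{N_q}{M_qp_q}-1\Big).$$
Here $\beta_q':=\operatorname{sign}(\beta_q)M_qp_q/n$ is within $1/B$ of $\beta_q$. By Lemma 1, with the norm taken over $x$ and the subsets,
$$\frac{\|\hat S-\sum_is_i\|_2}{\sqrt k}\le\frac{\sqrt\delta}2+\sum_q\left[\frac{\|e_{\theta_q}\|_2}B+(|\beta_q|+1)\Big(\frac1{\sqrt{|\beta_q|B}}+C\kappa+\gamma_r(\theta_q)\Big)\right].$$
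This is at most $\sqrt\delta$ for suitable $r_0,\kappa,B$ depending only on $\epsilon$. Fix subsets for which the same bound holds over $x$ alone. By (3), the sign of $\hat S$ has source risk at most $\epsilon$.

To express this classifier as a majority vote, give each unit in group $q$ the weight $\operatorname{sign}(\beta_q)$. The vote is an integer and an increasing affine function of $\hat S$. Its threshold can be set with at most $3\sum_qM_q+1$ constant units.

Lemma 1 gives $p_q\ge e^{-3r}$, so the width is at most $C_\epsilon ke^{3r}$. Subadditivity of entropy gives
$$H\le\sum_qM_qp_q\log(e/p_q)\le C_\epsilon k/r.$$
Take $r=\lfloor\kappa\Lambda\rfloor$. If $\Lambda$ exceeds a constant depending on $\epsilon$, then $r\ge r_0$ and the width is at most $ke^{\Lambda-1}\le m$. Otherwise take $\hat f=f$. In both cases $H\le C_\epsilon k/\Lambda$. Theorem 1 gives the other two bounds, since $\Lambda\le\sqrt k$. □

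**Lemma 1.** *Let $\theta\in(0,1]$, $2\le r\le\sqrt k/4$ and $p:=\Pr(\zeta>\theta\sqrt r)$. Among $M$ independent uniform $r$-subsets $I$, let $N$ count those with $\sum_{i\in I}x_i>\theta r$. Then $p\ge e^{-3r}$ and*
$$\Big\|\frac kr\Big(\frac N{Mp}-1\Big)-\sum_ie_\theta(x_i)\Big\|_2\le\frac k{r\sqrt{Mp}}+Cr+\gamma_r(\theta)\sqrt k,$$
*where $\gamma_r(\theta)$ does not depend on $k$ or $M$ and tends to $0$ as $r\to\infty$.*

*Proof.* Let $G(t):=\Pr(\zeta>t)$ and $t:=\theta\sqrt r$. The hazard rate $-G'/G$ is increasing, and its value at $y\ge0$ lies in $[y,y+1]$. So
$$G(t-y)\le p\,e^{(t+1)y}\quad\text{for }y\ge0.\tag{4}$$
Taking $y=t$ gives $p\ge e^{-2r}/2\ge e^{-3r}$.

Let $\chi_I$ indicate that $I$ fires, and let $U$ be the average of $\chi_I/p$ over all $r$-subsets. Given $x$, the count $N$ is binomial, so $\|N/(Mp)-U\|_2^2\le1/(Mp)$. This gives the first term.

Next we use the projection of Hoeffding (1948). Let $g_r(x_i):=\mathbb E[\chi_I/p\mid x_i]-1$ for $i\in I$. The orthogonal projection of $U-1$ onto sums of one-variable functions is $\frac rk\sum_ig_r(x_i)$. Also $\operatorname{Var}U=\sum_{j\ge1}\pi_j\nu_j$. Here $\pi_j\le(r^2/k)^j$ is the probability that two random subsets share $j$ coordinates, and $\nu_j$ is the covariance of $\chi_I/p$ and $\chi_{I'}/p$ for such a pair. Since $\nu_1=\mathbb Eg_r^2$, the projection has variance at least $\pi_1\nu_1$.

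The standardized sums $Y,Y'$ over $I,I'$ have correlation $\rho=j/r$. For $\rho<1$, write $Y=\rho Y'+\sqrt{1-\rho^2}\,\zeta$. The event $Y\ge Y'>t$ forces $\zeta\ge t(1-\rho)$. By symmetry and (4),
$$\Pr(Y>t,\,Y'>t)\le2p\,G(t-t\rho)\le2p^2e^{2j}.$$
This also holds for $\rho=1$. The remainder after projection therefore has variance at most $2\sum_{j\ge2}(e^2r^2/k)^j\le Cr^4/k^2$. This gives the second term.

Finally, $1+g_r(z)=G(t-y)/G(t)$, where $y=t-(\theta r-z)/\sqrt{r-1}\le|z|/\sqrt{r-1}$. As $r\to\infty$ we have $y\to0$ and $ty\to\theta z-\theta^2/2$. So $g_r\to e_\theta$ pointwise. By (4), $1+g_r(z)\le e^{3|z|}$, and dominated convergence gives $\gamma_r(\theta):=\|g_r-e_\theta\|_2\to0$. Both functions have mean zero, which gives the third term. □

### 7.2. Proof of Theorem 4

We keep $a,\xi,u,\Phi_K$ from the proof of Theorem 3. After rescaling the hyperplanes by $\sqrt2$, we regard cells as sets of values of $X:=a+\xi$. A *face* is the closure of a nonempty set on which each unit's affine function has constant sign in $\{-,0,+\}$. All derivatives are in $X$ with $a$ fixed. For a vector field $V$, write $\delta V:=\xi\cdot V-\operatorname{tr}\nabla V$.

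*Proof.* By Theorem 3 we may assume $\Lambda=\log(em/k)$. Let $\Omega$ be a union of cells with $\Pr(\Omega)\ge1-\eta_0$, where $\eta_0\le10^{-3}$. Put $\ell:=\mathbb E[\mathbf 1_\Omega\ell_K]$. The proof of Theorem 3 gives $\ell\ge c\sqrt k$. By Lemma 5, it suffices to show $\ell\ge ck/\Lambda$ when $\eta_0$ is small enough.

Let $\alpha:=1/(J\Lambda)$ for a constant $J\ge4$ chosen below, and let $z$ be either $0$ or $u$. For each face $\Gamma$, find the point of $\Gamma$ nearest to $z$. Move it at most $1/k$ towards a fixed relative interior point, to obtain a relative interior point $z_\Gamma$ that is measurable in $a$. For each $a$, take the map $p$ and the codimension $d$ from Lemma 2. Define
$$V_0:=X-z,\qquad Y:=p(X)-z,\qquad V:=V_0-Y=X-p(X),$$
$$Q:=\delta V_0=\xi\cdot V_0-k,\qquad Z:=Q^2-2\xi\cdot V_0-\|V_0\|^2+k.$$
The quantity $\Phi_K$ is the value of $\mathbb E_KQ$ for $z=0$ minus its value for $z=u$. We bound both values in the same way.

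If $X$ lies on one of the hyperplanes, then so does $p(X)$. Hence $V$ is tangent to every hyperplane. Lemma 3 applies for each $a$, and we integrate its identities over $a$. Lemma 2 gives $\operatorname{tr}\nabla p=d/\alpha$ and $\operatorname{tr}[(\nabla p)^2]=d/\alpha^2$. The identity $\mathbb E_K\delta V=0$ therefore reads
$$\mathbb E_K[d/\alpha]=\mathbb E_K[\xi\cdot Y]-\mathbb E_KQ.\tag{5}$$
Furthermore,
$$
\begin{aligned}
(\mathbb E_KQ)^2&\le\mathbb E_K(Q-\delta V)^2\\
&=\mathbb E_K\big[Q^2-2V\cdot(\xi+V_0)+\|V\|^2+k-2d/\alpha+d/\alpha^2\big]\\
&\le\mathbb E_K\big[Z+2\xi\cdot Y+\|Y\|^2+d/\alpha^2\big].
\end{aligned}\tag{6}
$$
The first line uses $\mathbb E_K\delta V=0$. The second uses Lemma 3 and $\nabla Q=\xi+V_0$. The third substitutes $V=V_0-Y$.

The variable $Q$ is a sum of $k$ independent mean-zero terms with bounded fourth moments. Direct calculation gives $\mathbb EQ^2=k+\mathbb E\|V_0\|^2$. Hence $\mathbb EZ=0$, $\mathbb EQ^2\le Ck$ and $\mathbb EZ^2\le Ck^2$. Cauchy–Schwarz on the complement of $\Omega$ gives
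$$|\mathbb E[\mathbf 1_\Omega Q]|\le C\sqrt k\le C\ell,\qquad|\mathbb E[\mathbf 1_\Omega Z]|\le C\sqrt{\eta_0}\,k.$$

Let $D:=\mathbb E[\mathbf 1_\Omega d]$ and $N(t):=t\log(em/t)$, with $N(0)=0$. Average (5) and (6) over the cells in $\Omega$. Lemma 4 and the concavity of $N$ yield
$$D/\alpha\le C_1\big(\ell+N(D)\big),\tag{7}$$
$$\mathbb E[\mathbf 1_\Omega(\mathbb E_KQ)^2]\le C\big(\sqrt{\eta_0}\,k+\ell+N(D)\big)+D/\alpha^2,\tag{8}$$
where the universal constants $C_1$ and $C$ do not depend on $J$ or $\eta_0$.

The tangent line to $N$ at $k\alpha^2$ gives
$$N(D)\le D\big(\Lambda+2\log(J\Lambda)\big)+k\alpha^2.$$
For every sufficiently large universal $J$, the coefficient of $D$ is at most $1/(2C_1\alpha)$. Then (7) shows that both $D/\alpha$ and $N(D)$ are at most $C(\ell+k\alpha^2)$. Substituting in (8) for both choices of $z$, and using (2), we obtain
$$10^{-4}k\le\mathbb E[\mathbf 1_\Omega\Phi_K^2]\le C\big(\sqrt{\eta_0}\,k+k/J+J\Lambda\ell\big).$$
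Choosing $J$ large and $\eta_0$ small gives $\ell\ge ck/\Lambda$. □

**Lemma 2.** *Fix $\alpha\in(0,1)$ and a relative interior point $z_\Gamma$ of each face $\Gamma$. There is a Lipschitz, piecewise affine map $p:\mathbb R^k\to\mathbb R^k$ with the following properties. Each $X$ has a chain of faces $\Gamma_0\supsetneq\dots\supsetneq\Gamma_j$, starting at the smallest face containing $X$, such that*
$$p(X)\in\operatorname{conv}(z_{\Gamma_0},\dots,z_{\Gamma_j}),\qquad X\in\alpha p(X)+(1-\alpha)\Gamma_j.$$
*For almost every $X$, the matrix $\alpha\nabla p$ is idempotent of rank $d:=\operatorname{codim}\Gamma_j$.*

*Proof.* Start from $(y,\tau)=(X,1)$ and perform stages $i=0,\dots,k$. If $y/\tau$ is in the relative interior of a face $\Gamma$ of codimension $i$, subtract $t\,(z_\Gamma,1)$ from $(y,\tau)$, where
$$t:=\min\Big\{\tau-(1-\alpha),\ \min_\varphi\frac{\tau\varphi(y/\tau)}{\varphi(z_\Gamma)}\Big\}.$$
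Here $\varphi$ ranges over the units' affine functions that do not vanish identically on $\Gamma$. If there is no such face, do nothing.

This $t$ is the largest step that keeps $\tau\ge1-\alpha$ and $y/\tau\in\Gamma$. So after stage $i$, either $\tau=1-\alpha$ or $y/\tau$ lies in a face of codimension greater than $i$. The process therefore ends with $\tau=1-\alpha$. Let $\alpha p(X)$ be the sum of the vectors $tz_\Gamma$, and let the chain consist of the faces with $t>0$. The two inclusions follow.

The function $\tau\varphi(y/\tau)$ is linear in $(y,\tau)$. Thus $t$ is continuous and piecewise affine for $y/\tau\in\Gamma$. It vanishes on the relative boundary of $\Gamma$, and also when $\tau=1-\alpha$. Each stage is therefore continuous and piecewise affine on the pairs that can reach it. So $p$ is continuous with finitely many affine pieces, and is Lipschitz.

Outside a finite union of hyperplanes, the chain is locally constant and $p$ is locally affine. There $P:=\alpha\nabla p$ has rank at most $j\le d$ by the first inclusion, and $I-P$ has rank at most $k-d$ by the second. Their images span $\mathbb R^k$. Hence both rank bounds are attained and the images meet only at $0$. The image of $P(I-P)$ lies in both, so $P^2=P$. □

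The next lemma restricts the usual identities for the Gaussian divergence to a cell.

**Lemma 3.** *Fix $a$, so that $X\sim\mathcal N(a,I)$. Let $V$ be Lipschitz, piecewise affine and tangent to every hyperplane. For every cell $K$ and polynomial $Q$,*
$$\mathbb E[\mathbf 1_KQ\,\delta V]=\mathbb E[\mathbf 1_KV\cdot\nabla Q],\qquad\mathbb E[\mathbf 1_K(\delta V)^2]=\mathbb E\big[\mathbf 1_K\big(\|V\|^2+\operatorname{tr}[(\nabla V)^2]\big)\big].$$

*Proof.* The first identity is the divergence theorem, with no boundary term because $V$ is tangent.

For small $|t|$, the map $X\mapsto X+tV(X)$ is a bi-Lipschitz bijection of $\mathbb R^k$, and also of each hyperplane. By continuity in $t$, it maps each open cell onto itself. Changing variables,
$$\Pr(K)=\mathbb E\big[\mathbf 1_K\det(I+t\nabla V)\exp(-t\,\xi\cdot V-t^2\|V\|^2/2)\big].$$
Since $\nabla V$ is bounded and $V$ grows at most linearly, we may differentiate twice at $t=0$. This gives the second identity. □

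**Lemma 4.** *In the proof of Theorem 4, for every cell $K$, both $\mathbb E_K\|Y\|^2$ and $\mathbb E_K[\xi\cdot Y]$ are at most $C(1+\ell_K+\mathbb E_KN(d))$.*

*Proof.* For a fixed face $\Gamma$ of the closure of $K$, consider the two functions
$$\operatorname{dist}(z,\Gamma)-\operatorname{dist}(X,\Gamma),\qquad\operatorname{dist}(z-\xi,\Gamma)-\operatorname{dist}(X,\Gamma).\tag{9}$$
Both are 3-Lipschitz in $(a,\xi)$. We bound them simultaneously for all $\Gamma$, and then apply the bound to the last face of the chain.

*Unconditional means.* There is a standard Gaussian $a'$ with $\mathbb E[a'\mid a]=z$, such that $(a,a')$ is independent of $\xi$. For $z=0$, take $a'$ independent. For $z=u$, work in each coordinate separately and write $a_i=B_1$ for a Brownian motion $B$. Since $u_i$ is centered and 1-Lipschitz, $u_i=\int_0^1\phi_t\,dB_t$ with $|\phi_t|\le1$. Set
$$a_i':=u_i+\int_0^1\sqrt{1-\phi_t^2}\,dB_t'$$
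for an independent Brownian motion $B'$. This is standard Gaussian by Lévy's characterization.

Both $z$ and $z-\xi$ are conditional expectations of $a'-\xi$, which has the law of $X$. Distance to $\Gamma$ is convex. By Jensen's inequality, both functions in (9) have mean at most zero.

*Means given $K$.* The event $K$ is convex in $(a,\xi)$, and is an orthogonal image of the original cell times $\mathbb R^k$. Let $T$ be the contraction for this conditional distribution on $\mathbb R^{2k}$. Then
$$\mathbb E[\zeta\cdot T(\zeta)]=\mathbb E\operatorname{tr}\nabla T\ge\mathbb E\operatorname{tr}[(\nabla T)^2]\ge\operatorname{tr}\operatorname{Cov}T(\zeta).$$
These steps use integration by parts, $0\preceq\nabla T\preceq I$, and the Gaussian Poincaré inequality. Expanding the square gives $\mathbb E\|T(\zeta)-\zeta\|^2\le\ell_K$. So the functions in (9) have conditional means at most $3\sqrt{\ell_K}$.

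*All faces at once.* The cell has at most $\binom mj\le e^{N(j)}$ faces of codimension $j$. Let $W\ge0$ be the largest amount by which a function in (9) exceeds $3\sqrt{\ell_K}+6\sqrt{N(\operatorname{codim}\Gamma)}$, over all these faces. Concentration and $N(j)\ge j$ give
$$\Pr(W>t\mid K)\le2\sum_{j=0}^ke^{N(j)}e^{-(36N(j)+t^2)/18}\le4e^{-t^2/18}.$$
Hence $\mathbb E_KW^2\le C$.

*The last face.* Let $\Gamma$ now be the last face in the chain of $X$, and put
$$\rho:=\operatorname{dist}(z,\Gamma),\qquad\rho':=\operatorname{dist}(z-\xi,\Gamma),\qquad M:=3\sqrt{\ell_K}+6\sqrt{N(d)}+W.$$
Every face in the chain contains $\Gamma$, so $\|Y\|\le\rho+1$. By Lemma 2 and $\alpha\le\frac14$,
$$\operatorname{dist}(X,\Gamma)\le\alpha\operatorname{dist}(p(X),\Gamma)\le(2\rho+1)/4.$$
Both $\rho$ and $\rho'$ are at most $\operatorname{dist}(X,\Gamma)+M$. It follows that $\rho,\rho'\le2M+\frac12$, which bounds $\|Y\|^2$.

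Let $y_i$ be the point of $\Gamma_i$ nearest to $z$, and let $y'$ be the point of $\Gamma$ nearest to $z-\xi$. Since $y'\in\Gamma_i$ and $\Gamma_i$ is convex, $(y_i-z)\cdot(y'-z)\ge0$. Therefore
$$(y_i-z)\cdot\xi\le(y_i-z)\cdot\big(y'-(z-\xi)\big)\le\rho\rho'.$$
The vector $Y$ is within $1/k$ of a convex combination of the vectors $y_i-z$. So $\xi\cdot Y\le\rho\rho'+\|\xi\|/k$. Finally, $\mathbb E_K\|\xi\|\le\sqrt k+\sqrt{\ell_K}$ by the coupling above. Taking expectations proves the lemma. □

### 7.3. From Leakage to Advantage

**Lemma 5.** *Suppose $\hat f$ has finitely many cells, all convex, and satisfies (1) for some $1\le\Lambda'\le\sqrt k$. Then $L\ge c/\Lambda'$, $H\ge ck/\Lambda'$ and $A\ge c/(\sqrt{\Lambda'}\log(2\Lambda'))$, where $c$ depends only on $c_0$ and $\eta_0$.*

*Proof.* The first two bounds follow from $\mathbb E\ell_K=2kL$ and Theorem 1.

For the third, fix $\eta\in(0,\eta_0]$ and put $\tau:=\min\{1,2A/\eta\}$. Let $\Omega$ be the union of the cells with $\mathbb E_v|\mathbb E_Kh_v|\le\tau$. By Markov's inequality, $\Pr(\Omega)\ge1-\eta$. Write $\bar s:=\mathbb E_Ks$. We have $\mathbb E_v[v_i\mathbb E_Kh_v]=\bar s_i\,\mathbb E|\sum_jv_j|/k$. So the degree-one inequality shows that on $\Omega$,
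$$\|\bar s\|^2\le\beta k,\qquad\beta:=\min\{1,\,C\tau^2\log(e/\tau)\}.$$

We next bound $\ell_K$ by the medians of the coordinates. Given $K$, write $x_i=T(\zeta)$ with $T$ increasing and 1-Lipschitz. Let $\mu_i:=T(0)$ and $\bar x_i:=\mathbb E_Kx_i$. Since $x_i-\mu_i$ lies between $0$ and $\zeta$,
$$\Delta_i:=1-\mathbb E_K(x_i-\mu_i)^2\ge\mathbb E\big(\zeta-(x_i-\mu_i)\big)^2\ge(\bar x_i-\mu_i)^2.$$
Consequently
$$\mathbb E_Kx_i^2=1-\Delta_i+2\mu_i(\bar x_i-\mu_i)+\mu_i^2\le1-\Delta_i/2+3\mu_i^2.$$
This gives $\bar x_i^2\le2\mu_i^2+2\Delta_i\le14\mu_i^2+4(1-\mathbb E_Kx_i^2)$. Summing over $i$,
$$\ell_K\le28\|\mu\|^2+9(k-\mathbb E_K\|x\|^2).\tag{10}$$

If $|\bar s_i|\le\frac12$, then $T$ vanishes at a point within $2|\bar s_i|$ of zero, so $|\mu_i|\le2|\bar s_i|$. On $\Omega$ there are at most $4\beta k$ other coordinates. Each of them satisfies $\mu_i^2\le2\mathbb E_Kx_i^2$, because $\mu_i$ is a median. With $t:=4\log(e/\beta)$, we obtain
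$$\mathbb E[\mathbf 1_\Omega\|\mu\|^2]\le4\beta k+8\beta kt+2k\,\mathbb E(x_1^2-t)_+\le Ck\beta\log(e/\beta).$$
Also $|\mathbb E[\mathbf 1_\Omega(k-\|x\|^2)]|\le\sqrt{2\eta k}$ by Cauchy–Schwarz on the complement of $\Omega$. Combining (1) and (10),
$$c_0k/\Lambda'\le Ck\beta\log(e/\beta)+9\sqrt{2\eta k}.$$
Since $k/\Lambda'\ge\sqrt k$, a small constant $\eta$ makes the last term at most half the left side. Then $\tau^2\log^2(e/\tau)\ge c/\Lambda'$. Hence $A\ge\eta\tau/2\ge c/(\sqrt{\Lambda'}\log(2\Lambda'))$. □
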